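# A fourth-power barrier for covariance estimation from matrix variate normal instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent $f\times m$ normal matrices with column covariance $A$ and row covariance $B$. When $A$ is well conditioned, Zhou's Gemini estimator recovers $B$ about as accurately as if it had $nm$ independent samples. We determine how far sparsity of $A^{-1}$ can replace this spectral condition. Suppose that the column graph is unknown and has maximum degree $d$, where $d_0\le d\le\sqrt{nf}$ and $d_0$ is an absolute constant. For every $m\le e^{nf}$, we show that the effective sample size for $B$ is at most of order $n\min\{m,(nf)^4/d^3\}$, even when $B$ has a single unknown entry. We also construct an estimator of sparse row correlation structures that reaches this ceiling up to powers of $\log m$. It works with one instance and needs no condition on the eigenvalues of $A$. A lower bound $r$ on the stable rank of $A$ raises the ceiling by $nr$ and no more, so the Gemini rate is optimal, up to a logarithm, once $r\ge (nf)^4/d^3$.

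## 1. Introduction

Data often arrive as a matrix in which both rows and columns are correlated, with few replicates or none. The matrix variate normal model describes such data by
$$X(1),\dots,X(n)\ \text{ i.i.d. }\sim\mathcal N_{f,m}(0,A\otimes B),$$
where $A$ is the $m\times m$ column covariance and $B$ is the $f\times f$ row covariance. When $m\gg f$, as with many genes on few arrays, one would like to use the columns as samples for estimating $B$. Dependence among them can make their effective number much smaller than $m$ [4].

Zhou [19] quantified this effect for the Gemini estimator $\hat B_\rho$ of the row correlation matrix $\rho(B)$. If the graph of $B^{-1}$ has $s\ge1$ edges and $m\ge f$, Theorems 4.1 and 4.5 of [19] give
$$\|\hat B_\rho-\rho(B)\|_F^2\lesssim C_A^2\,\frac{s\log m}{nm},\qquad C_A^2=\frac{m\|A\|_F^2}{\operatorname{tr}(A)^2}. \tag{1}$$
The factor $C_A^2$ is bounded under the eigenvalue assumption (A2) of that paper. In general it can be nearly as large as $m$.

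Theorem 6.4 of [19] removes $C_A$ from the leading term of the entrywise error, still under (A2). The method is to estimate a sparse $A^{-1}$ and whiten the columns. This suggests that sparsity alone should give the effective sample size $nm$, particularly since sparse Gaussian graphs can be learned from independent samples without eigenvalue conditions [12].

We show that, for graphs of bounded degree, this expectation is correct up to $m\approx(nf)^4$ and false beyond that point.

### 1.1. Our approach and contributions

Put $p=nf$. The lower bound uses a column graph with two kinds of edges.

- The *strong* edges form a linear circuit that computes many random combinations of $O(p)$ root columns. We reveal these edges to the statistician, who can then extract an innovation from each column.
- The *weak* edges add about $d$ outputs of the circuit to every innovation, each with a small coefficient. Their endpoints stay hidden.

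We choose the endpoints from a tilted distribution whose effect is almost exactly Gaussian. The tilt moves all entries of the innovation covariance by random amounts of order $d^{3/2}/p^2$. Further columns measure this covariance more precisely, but they cannot separate the tilt from $B$.

The upper bound starts from an average-case problem in which the row covariance is a random perturbation of the identity. After sparse regression, the remaining bias lies in an observable convex set of small width, and a projection removes it. We then reduce the worst case to the average case by multiplying the data by a random matrix of our own.

This gives (i) a lower bound with no logarithmic loss, (ii) an upper bound with the same ceiling $p^4/d^3$ up to logarithms, and (iii) the range in which the factor $C_A$ in (1) can be improved.

Section 2 defines the model, the hard graphs and the main estimation step. Section 3 states the main results and discusses related work. Section 4 states the testing bounds from which they follow. We conclude in Section 5. All proofs are in the Appendix.

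### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The stable rank of $A$ is $r(A)=\|A\|_F^2/\|A\|_2^2$, and $\kappa(A)$ is its condition number. The traceless part of a square matrix $W$ is $W^\circ$. We write $[b]=\{1,\dots,b\}$, and TV for total variation distance.

Constants $c,C>0$ may change from line to line. They are absolute, except in Theorems 3.2 and 4.2 and their proofs, where they may depend on the number $\kappa_0$ below.

## 2. The model and the method

### 2.1. Problem definition

Stack the instances into a $p\times m$ matrix $X$. Then $X=\Sigma^{1/2}X_0$, where $\Sigma=I_n\otimes B$ and the rows of $X_0$ are independent $\mathcal N(0,A)$. We denote this law by $P_{A,\Sigma}$, and use the same notation for any $\Sigma\succ0$.

For an integer $d\ge1$ and $1\le r\le m$, let
$$\mathcal A(d,r)=\{A\succ0:\ \text{the graph of }A^{-1}\text{ has maximum degree}\le d,\ \ r(A)\ge r\}.$$
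Taking $r=1$ places no restriction on the spectrum.

Fix $\kappa_0\ge2$. Let $\mathcal B(s)$ be the set of $f\times f$ correlation matrices $B$ with eigenvalues in $[1/\kappa_0,\kappa_0]$ such that the graph of $B^{-1}$ has at most $s$ edges.

### 2.2. A column graph with hidden weak edges

We define a prior $\pi$ on $\mathcal A(d,r)$. Put
$$k=4p,\quad b=\lfloor d/115\rfloor,\quad m'=m-\lceil r\rceil,\quad K=\lfloor m'/(3kb)\rfloor,\quad M=m'-k.$$
The construction is used only when $b\ge2$ and $K\ge k$.

*Atoms.* Draw independent vectors $v_{t,j}\sim\mathcal N(0,I_k)$ for $t\in[b]$ and $j\in[K]$. We also list them as $v_\alpha$, $\alpha\in[bK]$.

*The circuit.* We name the coordinates of $x\in\mathbb R^{m'}$ and define $M$ linear forms in them.

1. For each $a\in[k]$ there is a chain $x_{a,1},\dots,x_{a,bK}$, with forms $x_{a,\alpha}-x_{a,\alpha-1}$ for $\alpha\ge2$. The variables $h_a=x_{a,1}$ are the *roots*.
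2. For each $\alpha$ there is a chain $z_{\alpha,1},\dots,z_{\alpha,2k}$. Its forms are $z_{\alpha,a}-z_{\alpha,a-1}-(v_\alpha)_a\,x_{a,\alpha}$ for $a\le k$, where $z_{\alpha,0}=0$, and $z_{\alpha,a}-z_{\alpha,a-1}$ for $a>k$. Its last $k$ variables are the *outputs* of atom $\alpha$.
3. Any remaining coordinates prolong the chain of $h_1$.

Collect the forms in an $M\times m'$ matrix $L$. Every row and column of $L$ has at most three nonzero entries, and $x\mapsto(h,Lx)$ is a bijection. If $Lx=0$, then $x_{a,\alpha}=h_a$ and every output of atom $\alpha$ equals $\langle v_\alpha,h\rangle$.

*The hidden edges.* Let $G$ be a standard Gaussian element of the symmetric $k\times k$ matrices with the Frobenius inner product, and put
$$\Gamma=G/(k\sqrt b).$$
Consider the centered Gaussian law of $(u_1,\dots,u_b)$ with $\operatorname{Cov}(u_t)=I_k$ and $\operatorname{Cov}(u_t,u_{t'})=\Gamma$ for $t\ne t'$. Let $\omega_\Gamma$ be its density with respect to $\mathcal N(0,I_{bk})$. If this covariance is not positive definite, set $\omega_\Gamma=1$.

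Independently for each form $i\in[M]$, draw $(j_1(i),\dots,j_b(i))\in[K]^b$ with probability proportional to $\omega_\Gamma(v_{1,j_1},\dots,v_{b,j_b})$. Assign to form $i$ one output of each of its $b$ atoms, spreading the uses of an atom as evenly as possible over its outputs.

Let $R$ be the $M\times m'$ matrix whose $i$th row equals $1/k$ at these $b$ outputs and is zero elsewhere. Let $V$ be the $M\times k$ matrix with rows $k^{-1}\sum_t v_{t,j_t(i)}^T$. Thus $Rx=Vh$ whenever $Lx=0$.

*The precision matrix.* Let $\epsilon=m^{-C_0}$ for a large absolute constant $C_0$, and define $A'$ by
$$x^TA'^{-1}x=\epsilon^{-2}|Lx|^2-2\epsilon^{-1}\langle Lx,Rx\rangle+\sum_{a,a'\in[k]}(I+V^TV)_{aa'}\,x_{a,a'}\,x_{a',a}. \tag{2}$$
The last sum uses a separate pair of copies for each pair of roots, which keeps the degree small. Finally, put
$$A=\epsilon^{-1}I_{\lceil r\rceil}\oplus A'.$$
If this does not define a member of $\mathcal A(d,r)$ with $\kappa(A)\le\epsilon^{-4}$, put $A=I$ instead. The law of $A$ is $\pi$.

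### 2.3. Removing the bias by projection

Put $\ell=\lceil\log m\rceil$ and $\tau=d\ell^2$. The following procedure takes a $p\times m$ matrix $Y$, a set $\mathcal I\subset[m]$ and an integer $\nu$. Divide the rows into three groups of nearly equal size. Let $P$ be one group and $Q$ the union of the other two.

1. For each $i\in\mathcal I$, let $\hat\beta_i$ minimize $|Y_{P,i}-Y_{P,\mathcal I^c}\beta|^2$ over $d\ell$-sparse vectors $\beta$. Denote the minimum by $|P|\hat\sigma_i^2$.
2. On the other rows, compute
$$e_i=\frac{Y_{Q,i}-Y_{Q,\mathcal I^c}\hat\beta_i}{\hat\sigma_i},\qquad W=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_ie_i^T,\qquad \tilde W=\frac{|Q|\,W^\circ}{\operatorname{tr}W}.$$
3. Let $\mathcal V=\{Y_{Q,\mathcal I^c}\beta:\beta\text{ is }2d\ell\text{-sparse}\}$. For a large absolute constant $C_1$, let $\Pi$ be the Frobenius projection onto
$$\mathcal C=\operatorname{conv}\{(ww^T)^\circ:\ w\in\mathcal V,\ |w|^2\le C_1\tau\}.$$
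Put $\hat\Delta_Q=\tilde W-\Pi(\tilde W)$.

The three choices of $Q$ cover every pair of rows. Assemble a symmetric $p\times p$ matrix by taking each entry from the first $\hat\Delta_Q$ that contains it. Project this matrix, in Frobenius norm, onto $\{\Delta:\|\Delta\|_2\le5\sqrt{p/\nu}\}$, and add $I$. Call the result $\hat S(Y)$. If a step is undefined, put $\hat S(Y)=I$.

## 3. Theoretical results

Define
$$N=\min\Big\{m,\ r+\frac{p^4}{d^3}\Big\},\qquad N_1=\min\Big\{\frac m{d\ell},\ \frac{p^4}{d^3\ell^6}\Big\},\qquad N_*=\max\{r,N_1\}.$$
The lower bound uses the following assumption.

**(D)** The dimensions satisfy $m\le e^{p}$ and $d_0\le d\le\sqrt p$, where $d_0=230$.

Both upper limits are weaker than the corresponding restrictions in (A2) and (A1′) of [19]. We have not optimized $d_0$.

**Theorem 3.1.** *Suppose that (D) holds, $m\ge p$ and $1\le s<f$. Then*
$$\inf_{\hat B}\ \sup_{A\in\mathcal A(d,r),\ B\in\mathcal B(s)}\mathbb E\|\hat B-B\|_2^2\ \ge\ c\,\frac{s}{nN}.$$
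*The bound remains valid under the additional restriction $\kappa(A)\le m^C$.*

**Theorem 3.2.** *Suppose that $m\ge p$, $s\ge1$ and $s\log m\le cp$. There is an estimator $\hat B$ such that*
$$\sup_{A\in\mathcal A(d,r),\ B\in\mathcal B(s)}\mathbb E\|\hat B-B\|_F^2\ \le\ C\,\frac{s\log m}{nN_*}.$$

Since $\|\cdot\|_2\le\|\cdot\|_F$, both theorems hold in both norms. They also hold for estimating $B^{-1}$, with constants depending on $\kappa_0$, because inversion is bi-Lipschitz on $\mathcal B(s)$.

### 3.1. Discussion

*The ceiling.* The two bounds differ by a factor $O(\log^7m)$ when $d$ is bounded, and also for every $d$ in (D) when $m\ge p^4/d^2$. For example, take $n=s=r=1$, $d=d_0$ and $m=f^\beta$ with $\beta\ge1$. The minimax root mean squared error is
$$f^{-\min(\beta,4)/2+o(1)},$$
whereas it is $f^{-\beta/2+o(1)}$ when $A$ is known. In particular, no penalty and no number of Flip-Flop iterations can attain the known-$A$ rate for $\beta>4$.

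*The factor $C_A$.* On $\mathcal A(d,r)$ we have $C_A^2\le m/r$, so the right side of (1) is at most $s\log m/(nr)$. If $r\ge p^4/d^3$, Theorem 3.1 shows that this rate is optimal up to its single logarithm. Knowing that the column graph is sparse then has essentially no value. If $r$ is polynomially smaller than $\min\{m/d,p^4/d^3\}$ and $m$ is polynomial in $p$, Theorem 3.2 improves the rate by a polynomial factor.

*Replicates.* The rates in [19] scale as $n^{-1/2}$. At the ceiling with $r=1$, the error for one edge is $d^{3/2}/(n^{5/2}f^2)$ up to logarithms. The higher power of $n$ arises because replicates also make weak edges harder to hide.

*Scope.* Our hard matrices violate (A2), as they must in view of (1). The results therefore concern the removal of that assumption and contradict no theorem of [19]. The estimator in Theorem 3.2 uses $d,r,s,\kappa_0$ and exhaustive search. Its purpose is to show that the lower bound has the right exponents.

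### 3.2. Related work

The closest work is that of Franks, Oliveira, Ramachandran and Walter [5]. For unstructured factors, they show that the effective sample size for one factor is $n\min\{m,nf\}$ up to logarithms, with no condition number assumption. Their lower bound puts no sparsity constraint on the nuisance factor. Formally setting $d\asymp nf$ in our formula recovers their value. He and Cheng [6] study the sample threshold of the unstructured tensor normal maximum likelihood estimator, with lower bounds taken from ordinary Gaussian submodels.

For sparse factors, Lyu et al. [8] obtain the known-nuisance rate under bounded eigenvalues. They argue optimality by comparison with the case in which the other factors are known. See [16] for a recent analysis of penalized estimators. To our knowledge, no earlier lower bound for a bounded-degree nuisance graph exceeds the known-nuisance bound.

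McCormack and Hoff [9] show that $C_A^2$ is a lower bound on the asymptotic inefficiency of partial trace estimators in fixed dimensions. That result concerns a particular estimator. McCullagh [10] argues that information grows in proportion to $m$ when the columns form a Markov chain in a known order. Theorem 3.1 shows that no uniform statement of this kind holds for unknown graphs of bounded degree.

Several ingredients are classical. The ceiling is an incidental parameter effect in the sense of Neyman and Scott [13], and confounding by a Gaussian latent variable goes back to Reiersøl [14]. The nuisance-free law of the column span is used in [7, 10]. Our projection step uses the width bound for convex least squares [3], and we pass from tests to an estimator by the Le Cam–Birgé method [2].

## 4. Testing between two row covariances

The main theorems follow from two results that apply to general $p\times p$ row covariances. Write $P_{\pi,\Sigma}=\int P_{A,\Sigma}\,\pi(dA)$.

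**Theorem 4.1.** *Under (D), there is a prior $\pi$ on $\{A\in\mathcal A(d,r):\kappa(A)\le m^C\}$ with the following property. If $\Sigma,\Sigma'$ have eigenvalues in $[1/2,2]$ and $\|\Sigma-\Sigma'\|_F\le c/\sqrt N$, then*
$$\mathrm{TV}(P_{\pi,\Sigma},P_{\pi,\Sigma'})\le1/2.$$

The scale of $\Sigma$ is not identifiable. For the converse we therefore use
$$\varrho(\Sigma_0,\Sigma_1)=\big\|\big(\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\big)^\circ\big\|_F.$$

**Theorem 4.2.** *Let $m\ge p$ and $1\le t\le cp$. Suppose that $\Sigma_0,\Sigma_1$ have eigenvalues in $[1/\kappa_0,\kappa_0]$ and $\varrho(\Sigma_0,\Sigma_1)^2\ge Ct/N_*$. Then there is a test between them whose two error probabilities are at most $e^{-t}$, uniformly over $A\in\mathcal A(d,r)$.*

The main step toward Theorem 4.2 is an average-case bound. Call $\mathcal I\subset[m]$ *good* for $A$ if $|\mathcal I|\ge m/(20d)$ and every component of the column graph induced on $\mathcal I$ has at most $\ell$ vertices.

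**Proposition 4.3.** *There is an absolute constant $c_0>0$, and for each $\eta\in(0,1)$ a number $c_1\in(0,1/1600]$, such that the following holds. Let $p/c_1\le\nu\le c_1N_1$, and let $\mathcal I$ be good for $A\in\mathcal A(d,1)$. Let $\nu S\sim\mathrm{Wishart}_p(\nu,I)$ and $Y\mid S\sim P_{A,S}$. Then, with probability at least $1-e^{-c_0p}$,*
$$\|S-I\|_2\le5\sqrt{p/\nu}\qquad\text{and}\qquad\|\hat S(Y)-S\|_F\le\eta\,p/\sqrt\nu .$$

The trivial estimator $I$ has error about $p/\sqrt\nu$, so the proposition gains only a constant factor. Rotation invariance makes this enough: the error is spread evenly over about $p^2$ directions, and a test needs only one of them.

## 5. Conclusion

Without spectral information, an unknown column graph of degree $d$ permits at most about $(nf)^4/d^3$ effective columns, and this number is attainable up to logarithms. Beyond it, in the minimax sense, only the stable rank helps, at the rate already given by the Gemini bound.

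We have not determined the logarithmic factors or the smallest degree at which the ceiling appears. For growing $d$, a factor $d$ separates our bounds when $m$ is below the ceiling. It also remains open whether the upper bound extends to unknown row variances and denser row graphs, and whether it can be attained in polynomial time.

## Appendix

We use Gaussian concentration and isoperimetry, together with three standard facts. Here $Z$ and $z$ have independent standard normal entries.

**(F1)** [18] If $Z$ is $a\times a'$ with $a\le a'$, its singular values lie within $\sqrt a+u$ of $\sqrt{a'}$ with probability at least $1-2e^{-u^2/2}$.

**(F2)** (Hanson–Wright [18].) For symmetric $D$, we have $|z^TDz-\operatorname{tr}D|\le C(\|D\|_F\sqrt u+\|D\|_2u)$ with probability at least $1-2e^{-u}$. If $Z$ has at most $p$ rows, a net argument then gives, with probability at least $1-2e^{-p}$,
$$\|ZDZ^T-\operatorname{tr}(D)I\|_2\le C(\|D\|_F\sqrt p+\|D\|_2\,p).$$

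**(F3)** For Haar measure on $SO(p)$, a Lipschitz function $\varphi$ and $q\ge2$,
$$\|\varphi-\mathbb E\varphi\|_{L^q}\le C\sqrt{q/p}\;\big\||\nabla\varphi|\big\|_{L^q}.$$
This is the log-Sobolev inequality [11] combined with the moment bound of [1].

### A. Proof of Theorem 4.1

Let $y$ be a random element independent of the atoms. For a function $g(y,u_1,\dots,u_b)$, put
$$Ug=K^{-b}\sum_{j\in[K]^b}g(y,v_{1,j_1},\dots,v_{b,j_b}).$$
For $J\subset[b]$, let $g_J$ be obtained by integrating out the variables $u_t$, $t\notin J$, under $\mathcal N(0,I_k)$.

**Lemma A.1.** *For $q\ge2$,*
$$\|Ug\|_{L^q}^2\le\sum_{J\subset[b]}\Big(\frac{4(q-1)}K\Big)^{|J|}\|g_J\|_{L^q}^2.$$

*Proof.* Rio [15] proved that $\|\xi+\zeta\|_{L^q}^2\le\|\xi\|_{L^q}^2+(q-1)\|\zeta\|_{L^q}^2$ whenever $\mathbb E(\zeta\mid\xi)=0$.

Let $F(u)$ be the average of $g(y,\cdot,u)$ over the first $b-1$ families of atoms, and let $\bar F$ be its Gaussian integral in $u$. Then
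$$Ug=\bar F+K^{-1}\sum_j\big(F(v_{b,j})-\bar F\big).$$
Applying Rio's inequality to the $K$ summands in turn gives
$$\|Ug\|_{L^q}^2\le\|\bar F\|_{L^q}^2+\frac{4(q-1)}K\|F(v_{b,1})\|_{L^q}^2.$$
Now use induction on $b$. In the last term, $(y,v_{b,1})$ takes the place of $y$. ∎

**Lemma A.2.** *Let $\psi_Q=d\mathcal N(0,I+Q)/d\mathcal N(0,I)$. Suppose that $Q,Q'$ are symmetric, with operator norms at most $1/24$ and squared Frobenius norms at most $u$. Under $\mathcal N(0,I)$,*
$$\|\psi_Q\|_{L^{12}}\le e^{Cu},\qquad\|\psi_Q-\psi_{Q'}\|_{L^2}\le Ce^{Cu}\|Q-Q'\|_F.$$

*Proof.* In terms of the eigenvalues $\lambda_i$ of $Q$,
$$\mathbb E\psi_Q^q=\prod_i(1+\lambda_i)^{-(q-1)/2}\big(1-(q-1)\lambda_i\big)^{-1/2}. \tag{3}$$
The linear terms cancel in the logarithm, which proves the first bound.

Along the segment from $Q$ to $Q'$, the derivative of $\psi$ is $\psi\chi$, where $\chi$ is the score. Under the corresponding Gaussian law, $\chi$ is a centered quadratic form with fourth moment at most $C\|Q-Q'\|_F^4$. Since
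$$\mathbb E\psi^2\chi^2\le(\mathbb E\psi^3)^{1/2}(\mathbb E\psi\chi^4)^{1/2},$$
integration along the segment proves the second bound. ∎

We now prove the theorem. Put $\delta=\|\Sigma-\Sigma'\|_F$. By Pinsker's inequality, the laws of $j$ independent vectors with covariance $\Sigma$ or $\Sigma'$ are at distance at most $C\delta\sqrt j$. Thus the point mass at $A=I$ suffices whenever $m\le CN$. This covers the cases where $m\le p^4/b^3$, where $r\ge m/4$, and where $p$ is bounded.

In the remaining case $N=r+p^4/d^3$, and we use the prior of Section 2.2. Since $m'\ge m/2$ and $b\le\sqrt p/115$,
$$b^2\le k\le K,\qquad M\le6kbK\le6K^{5/2}. \tag{4}$$
All $o(1)$ terms below are uniform as $p\to\infty$.

**Step 1: the degree.** With probability $1-o(1)$, we have $\|G\|_F\le k$ and $\|G\|_2\le3\sqrt k$. Call such a $G$ *regular*. For a regular $G$, and for every matrix within Frobenius distance $1$ of it, the corresponding $\Gamma$ satisfies
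$$\|\Gamma\|_F^2\le4/b,\qquad b\|\Gamma\|_2\le4\sqrt{b/k}=o(1). \tag{5}$$

The marginal of $\omega_\Gamma$ on a set $J$ of coordinates is therefore some $\psi_Q$ with $\|Q\|_F^2\le4|J|$ and $\|Q\|_2=o(1)$. It equals $1$ when $|J|=1$.

Let $U_{t,j}$ be the average of $\omega_\Gamma$ over the tuples with $j_t=j$. Apply Lemmas A.1 and A.2 to $\omega_\Gamma-1$, with $v_{t,j}$ in the role of $y$. This gives
$$\|U_{t,j}-1\|_{L^{12}}^2\le(1+C/K)^b-1\le Cb/K.$$
Markov's inequality and (4) show that all $U_{t,j}$ lie in $[1/2,3/2]$, except with probability $bK(Cb/K)^6=o(1)$. On this event
$$U\omega_\Gamma\ge1/2, \tag{6}$$
and each form selects any given atom with probability at most $3/K$.

The number of uses of an atom is then binomial with mean at most $18kb$. It exceeds $36kb$ with probability at most $e^{-6kb}$. There are at most $e^p$ atoms. Hence, with probability $1-o(1)$, every output is assigned to at most $36b$ forms.

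The three terms of (2) then give each vertex at most $6$, $3b+108b$ and $1$ neighbors, respectively. The total is at most $115b\le d$.

**Step 2: a limiting experiment.** Change variables from $x$ to $(h,y)$, where $y=\epsilon^{-1}Lx$. With probability $1-o(1)$, all coordinates of all atoms are at most $m$ in absolute value. Each coordinate of $x$ is then a linear combination of $h$ and $\epsilon y$ with coefficients bounded by $m$. Consequently, (2) equals
$$|h|^2+|y-Vh|^2 \tag{7}$$
plus a quadratic form in $(h,y)$ of norm at most $\epsilon m^C$. The eigenvalues of (7) lie in $[m^{-C},m^C]$. These constants do not depend on $C_0$.

For large $C_0$, it follows that $A'\succ0$, $\|A'\|_2\le\epsilon^{-1}$ and $\|A'^{-1}\|_2\le\epsilon^{-3}$. In particular $r(A)\ge r$, and the replacement $A=I$ occurs with probability $o(1)$. Moreover, $p$ independent copies of $(h,y)$ are within $o(1)$ in total variation of $p$ copies of the Gaussian law defined by (7). Multiplication by $\Sigma^{1/2}$ preserves this distance.

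Reveal the atoms, and hence $L$. This can only increase total variation. Up to an error $o(1)$, the observation then consists of:

- the atoms;
- $\lceil r\rceil$ independent $\mathcal N(0,\Sigma)$ vectors;
- a $p\times k$ matrix $Z_0$ of root columns, which are independent $\mathcal N(0,\Sigma)$;
- the vectors
$$y_i=\Sigma^{1/2}\xi_i+T\sum_{t=1}^bv_{t,j_t(i)},\qquad i\in[M],$$
where $T=Z_0/k$ and the $\xi_i$ are independent standard normal.

The second and third items are independent of $G$ and the atoms. They contribute at most $C\delta\sqrt{k+\lceil r\rceil}\le Cc$ to the distance.

By (F1), the singular values of $Z_0$ lie in $[\sqrt k/3,3\sqrt k]$ with probability $1-o(1)$. Fix such a $Z_0$. It remains to compare the conditional laws given $Z_0$.

**Step 3: absorbing the change in $\Sigma$.** Let $T^+$ be the pseudoinverse of $T$, so that $TT^+=I$. Put
$$D=\frac{T^+(\Sigma-\Sigma')(T^+)^T}{b(b-1)},\qquad\Gamma'=\Gamma+D.$$
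The corresponding shift of $G$ has norm
$$\gamma=k\sqrt b\,\|D\|_F\le\frac{18k^2\delta}{b^{3/2}}\le Cc. \tag{8}$$
Take $c$ small enough that $\gamma\le1$. The laws of $\Gamma$ and $\Gamma'$ are at distance at most $\gamma$. At this cost, we may use $\Gamma$ under $\Sigma$ and $\Gamma'$ under $\Sigma'$. We may also fix a regular $G$.

By the choice of $D$,
$$\Xi:=\Sigma+bTT^T+b(b-1)T\Gamma T^T=\Sigma'+bTT^T+b(b-1)T\Gamma'T^T,$$
and $\Xi\succeq I/2$ by (5). If the selected atoms had exactly the Gaussian laws defined by $\omega_\Gamma$ and $\omega_{\Gamma'}$, the two laws of $y_i$ would therefore coincide. It remains to bound the effect of having finitely many atoms.

**Step 4: the discretization error.** Let $u=(u_1,\dots,u_b)$ have the Gaussian law defined by $\omega_\Gamma$, and let $y=\Sigma^{1/2}\xi+T\sum_tu_t$. Let $g$ be the density of $(y,u)$ with respect to $\mathcal N(0,\Xi)\otimes\mathcal N(0,I_{bk})$. Define $g'$ in the same way from $(\Sigma',\Gamma')$.

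Given the atoms, the $y_i$ are independent. Their density with respect to $\mathcal N(0,\Xi)$ is $Ug/U\omega_\Gamma$ in one experiment and $Ug'/U\omega_{\Gamma'}$ in the other.

We have $g_\emptyset=g'_\emptyset=1$. After whitening $y$, we have $g_J=\psi_{Q_J}$, where $Q_J$ has zero diagonal blocks, blocks $\Gamma$ between distinct $u_t$, and blocks
$$F=\Xi^{-1/2}T\big(I+(b-1)\Gamma\big)$$
between $y$ and each $u_t$. Here $\|F\|_2\le C/\sqrt k$ and $\|F\|_F\le C$. The corresponding block $F'$ for $g'$ satisfies
$$\|F-F'\|_F\le Cbk^{-1/2}\|D\|_F\le C\|D\|_F.$$
Together with (5), these bounds give
$$\|Q_J\|_2=o(1),\qquad\|Q_J\|_F^2\le C|J|,\qquad\|Q_J-Q_J'\|_F\le C|J|\,\|D\|_F.$$
The first two also hold for $Q'_J$.

Apply Lemmas A.1 and A.2 with $y\sim\mathcal N(0,\Xi)$, once to $g-1$ and once to $g-g'$. We obtain
$$\|Ug-1\|_{L^{12}}^2\le\frac{Cb}K,\qquad\|Ug-Ug'\|_{L^2}^2\le\frac{Cb}K\|D\|_F^2=\frac{C\gamma^2}{Kk^2}. \tag{9}$$

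Let $\mathsf h$ be the $L^2$ distance between the square roots of the two densities of $y_i$. It is a function of the atoms. On the event (6), normalization gives
$$\mathsf h^2\le8\int\big(\sqrt{Ug}-\sqrt{Ug'}\big)^2\,d\mathcal N(0,\Xi).$$
For $a,a'\ge0$ we have $(\sqrt a-\sqrt{a'})^2\le2(a-a')^2+\mathbf 1\{a<1/2\}$. Hence (9), Markov's inequality and (4) give
$$M\,\mathbb E\big[\mathsf h^2\,\mathbf 1\{U\omega_\Gamma\ge1/2\}\big]\le CM\Big(\frac{\gamma^2}{Kk^2}+\frac{b^6}{K^6}\Big)\le C\Big(\frac bk+\frac1{\sqrt K}\Big)=o(1).$$

Given the atoms, the two product laws are at distance at most $\sqrt M\,\mathsf h$. The event (6) has probability $1-o(1)$. Adding all contributions, we get
$$\mathrm{TV}(P_{\pi,\Sigma},P_{\pi,\Sigma'})\le Cc+o(1),$$
which is at most $1/2$ for small $c$ and large $p$. ∎

### B. Proof of Proposition 4.3

In this section put $\sigma=\nu^{-1/2}$, $M=|\mathcal I|$ and
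$$\varepsilon=\sqrt{p/\nu}+\sqrt{\tau/p}+\sqrt{\ell\nu/M}+(\nu\tau^3/p^4)^{1/4}.$$
The assumption on $\nu$ implies $\tau^3\le c_1^2p^3$, so $\varepsilon\le Cc_1^{1/4}$. We may thus assume that $\varepsilon$ is small, $p$ is large, $\ell p\le M$ and $\log m\le\tau\le\varepsilon^2p$.

We prove that the error is at most $C\varepsilon\sigma p$. Each of the finitely many events used below fails with probability at most $Ce^{-cp}$.

By (F1) and (F2),
$$\|S-I\|_2\le5\sigma\sqrt p,\qquad|\operatorname{tr}(S_{QQ}-I)|\le C\sigma p. \tag{10}$$
In Steps 1 and 2 we condition on such an $S$.

**Step 1: regression.** Each component of $\mathcal I$ has at most $d\ell$ neighbors. By the Markov property,
$$Y_{\cdot,i}=Y_{\cdot,\mathcal I^c}\beta_i+\sigma_i\xi_i,\qquad i\in\mathcal I,$$
where $\beta_i$ is $d\ell$-sparse and $\sigma_i>0$. The matrix $(\xi_i)$ is independent of $Y_{\cdot,\mathcal I^c}$. It is matrix normal with row covariance $S$, and its column covariance $R_0$ is a correlation matrix with blocks of size at most $\ell$. In particular, $\|R_0\|_2\le\ell$.

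There are at most $e^{2\tau}$ supports of size $2d\ell$. For each, whiten the columns by the corresponding submatrix of $A$ and apply (F1) on $P$ and on $Q$. A union bound gives
$$|Y_{Q,\mathcal I^c}\beta|\le C\,|Y_{P,\mathcal I^c}\beta|\quad\text{for all }2d\ell\text{-sparse }\beta. \tag{11}$$

Put $w_i=Y_{\cdot,\mathcal I^c}(\beta_i-\hat\beta_i)/\sigma_i$. Let $\zeta_i$ be the largest norm of a projection of $\xi_{P,i}$ onto the span of $2d\ell$ columns of $Y_{P,\mathcal I^c}$. Optimality of $\hat\beta_i$ gives $|\xi_{P,i}+w_{P,i}|\le|\xi_{P,i}|$, and hence $|w_{P,i}|\le2\zeta_i$.

Conditionally on $Y_{\cdot,\mathcal I^c}$, we have $\mathbb E\zeta_i^2\le C\tau$. The quantity $(M^{-1}\sum_i\zeta_i^2)^{1/2}$ is a $C\sqrt{\ell/M}$-Lipschitz function of a standard Gaussian matrix. Gaussian concentration and (11) therefore give
$$M^{-1}\sum_i|w_{Q,i}|^2\le C\tau. \tag{12}$$

A union bound over $i$ also gives $\zeta_i\le0.1\sqrt{|P|}$ and $|\xi_{P,i}|/\sqrt{|P|}\in[0.8,1.2]$. Thus the ratios $a_i=\sigma_i/\hat\sigma_i$ all lie in $[1/2,2]$.

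**Step 2: the residual Gram matrix.** Write $\xi_{Q,i}=\tilde\xi_i+\Lambda\xi_{P,i}$, where $\Lambda=S_{QP}S_{PP}^{-1}$. The matrix $(\tilde\xi_i)$ has row covariance $\tilde S=S_{QQ}-\Lambda S_{PQ}$ and column covariance $R_0$. It is independent of $(\xi_{P,i})$ and $Y_{\cdot,\mathcal I^c}$, and hence of all $a_i$ and $w_i$.

Let $F_1,F_2,F_3$ have columns $a_i\tilde\xi_i/\sqrt M$, $a_i\Lambda\xi_{P,i}/\sqrt M$ and $a_iw_{Q,i}/\sqrt M$, respectively. Then
$$W=(F_1+F_2+F_3)(F_1+F_2+F_3)^T.$$
By (F2), the matrix $(\xi_{P,i})$ has operator norm at most $C\sqrt M$. From (10) and (12),
$$\|F_2\|_2\le C\sigma\sqrt p,\qquad\|F_2\|_F\le C\sigma p,\qquad\|F_3\|_F^2\le C\tau.$$

Conditionally on everything except $(\tilde\xi_i)$, we can write $F_1=\tilde S^{1/2}ZD$, where $Z$ is standard Gaussian and $D=M^{-1/2}R_0^{1/2}\operatorname{diag}(a_i)$. Here $\|D\|_2^2\le4\ell/M$ and $\bar a:=\|D\|_F^2\in[1/4,4]$. By (F2) and Gaussian concentration,
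$$\|F_1F_1^T-\bar a\tilde S\|_F\le Cp\sqrt{\ell/M},$$
$$\|F_1(F_2+F_3)^T\|_F\le C\sqrt p\,\|D\|_2\|F_2+F_3\|_F\le Cp\sqrt{\ell/M}.$$
We also have
$$\|F_2F_2^T\|_F+\|\tilde S-S_{QQ}\|_F\le C\sigma^2p^{3/2},\qquad\|F_2F_3^T\|_F\le C\sigma\sqrt{p\tau}.$$

Each of these four bounds is at most $C\varepsilon\sigma p$. Therefore
$$\|W-\bar aS_{QQ}-F_3F_3^T\|_F\le C\varepsilon\sigma p.$$
Taking traces gives $\operatorname{tr}W/|Q|=\bar a(1+O(\varepsilon))$. Since $\|S_{QQ}^\circ\|_F\le C\sigma p$, we obtain
$$\|\tilde W-S_{QQ}^\circ-C_*\|_F\le C\varepsilon\sigma p,\qquad C_*=\frac{|Q|\,(F_3F_3^T)^\circ}{\operatorname{tr}W}. \tag{13}$$
The columns of $F_3$ lie in the cone $\mathcal V$, and their squared norms sum to at most $C\tau$. Hence $C_*\in\mathcal C$ when $C_1$ is large enough.

**Step 3: the signal is nearly orthogonal to $\mathcal C$.** We now use the randomness of $S$. Given $S$, the rows of $S_{QQ}^{-1/2}Y_{Q,\cdot}$ are independent $\mathcal N(0,A)$. Thus $\mathcal V_0=S_{QQ}^{-1/2}\mathcal V$ is independent of $S$. It is a union of at most $e^{2\tau}$ subspaces of dimension at most $2d\ell$.

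Fix $\mathcal V_0$ and write $S_{QQ}=ZZ^T/\nu$, with $Z$ standard Gaussian of size $|Q|\times\nu$. Consider the matrices $Z'$ for which $\Delta=(Z'Z'^T/\nu)^\circ$ satisfies
$$\|Z'\|_2\le2\sqrt\nu,\qquad\|\Delta\|_2\le C\sigma\sqrt p,\qquad|u^T\Delta u|\le C\sigma\sqrt\tau\,|u|^2\ \ \text{for all }u\in\mathcal V_0.$$
By (F1) on each subspace, a union bound, and (F2) for the trace, this set has Gaussian measure at least $1/2$.

By isoperimetry, with probability at least $1-e^{-p/2}$ the set contains some $Z'$ with $\|Z-Z'\|_F\le\sqrt p$. For the corresponding $\Delta$,
$$\|S_{QQ}^\circ-\Delta\|_F\le C\sigma\sqrt p\le C\varepsilon\sigma p. \tag{14}$$

By (10), every unit vector $w\in\mathcal V$ is within $C\sigma\sqrt p$ of a vector in $\mathcal V_0$. Hence $|w^T\Delta w|\le C(\sigma\sqrt\tau+\sigma^2p)$. Since $\Delta$ is traceless,
$$\sup_{E\in\mathcal C}|\langle\Delta,E\rangle|\le C(\sigma\tau^{3/2}+\sigma^2p\tau)\le C(\varepsilon\sigma p)^2. \tag{15}$$

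**Step 4: projection.** Put $E_*=\Pi(C_*+\Delta)-C_*$. The variational inequality for $\Pi$ and (15) give
$$\|E_*\|_F^2\le\langle\Delta,E_*\rangle\le C(\varepsilon\sigma p)^2.$$
Since $\Pi$ is $1$-Lipschitz, (13) and (14) imply $\|\Pi(\tilde W)-C_*\|_F\le C\varepsilon\sigma p$. Using (13) again and the trace bound in (10), we obtain
$$\|\hat\Delta_Q-(S_{QQ}-I)\|_F\le C\varepsilon\sigma p.$$

Assembling the three blocks changes only the constant. The final projection does not increase the error, because its convex target contains $S-I$. Choose $c_1$ so that $C\varepsilon\le\eta$. ∎

### C. Proof of Theorem 4.2

Multiply the data by $\Sigma_0^{-1/2}$ and absorb a scalar into $A$. We may then assume that
$$\Sigma_0=I,\qquad\Sigma_1=e^H,\qquad\operatorname{tr}H=0,\qquad\|H\|_2\le4\log\kappa_0.$$
Put $\delta=\|H\|_F$. By hypothesis, $\delta^2\ge Ct/r$ or $\delta^2\ge Ct/N_1$. The following three cases cover both possibilities.

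**Case 1: $\delta^2\ge Ct/r$.** Use the sign of $\operatorname{tr}(X^T(I-e^{-H})X)$. This is a Gaussian quadratic form with matrix $A\otimes(I-e^{-H})$ under $\Sigma_0$ and $A\otimes(e^H-I)$ under $\Sigma_1$. Its two means have opposite signs and magnitude at least $c\delta^2\operatorname{tr}A$.

The inequalities $r\|A\|_2^2\le\|A\|_F^2\le\|A\|_2\operatorname{tr}A$ give
$$\|A\|_2\le\operatorname{tr}(A)/r,\qquad\|A\|_F^2\le\operatorname{tr}(A)^2/r.$$
By (F2), both errors are at most $2e^{-cr\delta^2}\le e^{-t}$.

**Case 2: $\delta^2\ge C_2t/p$, for a large $C_2=C_2(\kappa_0)$.** Let $j=\lfloor p/2\rfloor$. The span $\mathcal U$ of the first $j$ columns of $X_0$ is uniformly distributed, whatever $A$ is. Let $P_\theta$ be the orthogonal projection onto $e^{\theta H/2}\mathcal U$. We observe $P_0$ under $\Sigma_0$ and $P_1$ under $\Sigma_1$.

Differentiating the projection gives
$$\frac d{d\theta}\operatorname{tr}(HP_\theta)=\|(I-P_\theta)HP_\theta\|_F^2.$$
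Moreover,
$$(I-P_0)HP_0=(I-P_0)e^{-\theta H/2}\,(I-P_\theta)HP_\theta\,e^{\theta H/2}P_0.$$
For $\theta\in[0,1]$, the derivative is therefore at least $c\|(I-P_0)HP_0\|_F^2$. Since $H$ is traceless,
$$\mathbb E\|(I-P_0)HP_0\|_F^2=\frac{j(p-j)}{(p-1)(p+2)}\,\delta^2\ge c\delta^2.$$

Thus the means of $\operatorname{tr}(HP_0)$ and $\operatorname{tr}(HP_1)$ differ by at least $c\delta^2$, and neither depends on $A$. Both statistics are $C\delta$-Lipschitz functions of a Haar rotation generating $\mathcal U$. By (F3), thresholding at the midpoint has errors at most $Ce^{-cp\delta^2}\le e^{-t}$.

**Case 3: $Ct/N_1\le\delta^2<C_2t/p$.** Let $\eta$ be a small absolute constant, chosen below, and take $c_1$ from Proposition 4.3. Put
$$t'=C_2t/c_1,\qquad\nu=\lceil t'/\delta^2\rceil,\qquad\sigma=\nu^{-1/2}.$$
If $C$ in the theorem is large enough, then $p/c_1\le\nu\le c_1N_1$. If $c$ in the theorem is small enough, then $\delta\le1/4$ and $t'/p$ is as small as we need.

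*Choosing the columns.* Include each column in $\mathcal I$ independently with probability $1/(10d)$. A graph of maximum degree $d$ has at most $m(ed)^\ell$ connected vertex sets of size $\ell$. The probability that one of them lies in $\mathcal I$ is at most $m(e/10)^\ell$. The ratio $m/d$ is large, so a binomial tail bound controls $|\mathcal I|$. Hence $\mathcal I$ is good with probability at least $3/4$. Fix a good $\mathcal I$ for now.

*Randomizing the rows.* Independently of the data, draw $\Phi=OS_0^{1/2}$, where $O$ is Haar orthogonal and $\nu S_0\sim\mathrm{Wishart}_p(\nu,I)$ is independent of $O$. Decide for $\Sigma_1$ if
$$\mathcal T=\big\langle\Phi^{-1}\hat S(\Phi X)\Phi^{-T},\,H\big\rangle>\delta^2/8.$$

For $\Sigma\in\{I,e^H\}$, put
$$\Psi=\Phi\Sigma^{1/2},\qquad\mathcal E=\Psi^{-1}\hat S(\Psi X_0)\Psi^{-T}-I.$$
The matrix $\mathcal E$ is the same function of $(\Psi,X_0)$ under both hypotheses, and
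$$\mathcal T=(1+\operatorname{tr}\mathcal E/p)\operatorname{tr}(H\Sigma)+\langle\mathcal E^\circ,H\Sigma\rangle.$$
We have $\operatorname{tr}H=0$ and $\operatorname{tr}(He^H)\ge\delta^2/2$. Under $\Sigma_i$, the decision is therefore correct outside the event
$$\mathcal F_i=\{\|\mathcal E\|_2>1/2\}\cup\{|\langle\mathcal E^\circ,H\Sigma_i\rangle|\ge\delta^2/8\}.$$

*Bounding both events when $\Sigma=I$.* In this case $S=\Psi\Psi^T$ is a normalized Wishart matrix. Proposition 4.3 shows that, with probability at least $1-e^{-c_0p}$,
$$\|\mathcal E\|_F\le2\eta\sigma p,\qquad\|\mathcal E\|_2\le20\sigma\sqrt p\le1/2. \tag{16}$$
For orthogonal $U$, the substitution $(\Psi,X_0)\mapsto(\Psi U,U^TX_0)$ preserves the joint law and maps $\mathcal E$ to $U^T\mathcal EU$. Thus the law of $\mathcal E$ is invariant under conjugation.

For fixed symmetric $E,F$ with $\operatorname{tr}E=0$, consider $\varphi(U)=\langle UEU^T,F\rangle$ on $SO(p)$. It has mean zero, and its gradient has norm at most $2\|FUE\|_F$. The function $\|FUE\|_F$ has second moment $\|E\|_F^2\|F\|_F^2/p$ and is $\|E\|_2\|F\|_2$-Lipschitz. Two applications of (F3) give, with an absolute constant $C_3$,
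$$\|\varphi\|_{L^q}\le C_3\big(\sqrt q\,\|E\|_F+q\|E\|_2\big)\|F\|_F/p.$$

Take $q=8t'$, $E=\mathcal E^\circ$ and $F=H\Sigma_i$. On the event (16), and since $\sigma\le\delta/\sqrt{t'}$, the right side is at most an absolute constant times $\delta^2(\eta+\sqrt{t'/p})$. Choose $\eta$, and then the constant $c$ of the theorem, so that this is less than $\delta^2/(8e)$ and $8t'\le c_0p$. Markov's inequality gives
$$\mathbb P_{\Sigma=I}(\mathcal F_i)\le2e^{-8t'},\qquad i=0,1.$$

*Changing measure.* Under either hypothesis, $\Psi$ is independent of $X_0$ and is invariant under left rotations. Its law is therefore determined by $\nu\Psi^T\Psi\sim\mathrm{Wishart}_p(\nu,\Sigma)$. By (3) with $q=2$, the likelihood ratio between the two laws of $(\Psi,X_0)$ has second moment
$$\det\big(I-(e^H-I)^2\big)^{-\nu/2}\le e^{\nu\delta^2}\le e^{2t'}.$$
Cauchy–Schwarz gives $\mathbb P_{\Sigma=e^H}(\mathcal F_1)\le\sqrt2\,e^{-3t'}$.

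*Removing the randomization.* Output a decision whose conditional probability over $(\mathcal I,\Phi)$, given $X$, is at least $1/2$. If it is wrong, then the event that $\mathcal I$ is good and the randomized decision is wrong has conditional probability at least $1/4$. By Markov's inequality, this occurs with probability at most $4\sqrt2\,e^{-3t'}\le e^{-t}$. ∎

### D. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $c$ be the constant of Theorem 4.1, decreased if necessary, and put $\rho=c/(2\sqrt{nN})$. For $\theta\in\{0,1\}^s$, define
$$u=\rho\sum_{a=1}^s\theta_a\mathbf e_{a+1},\qquad B_\theta=I+\mathbf e_1u^T+u\mathbf e_1^T+uu^T-\operatorname{diag}(uu^T),$$
where the $\mathbf e_a$ are the coordinate vectors of $\mathbb R^f$.

This is the correlation matrix of a Gaussian star with center $1$ and at most $s$ edges. Since $s<p\le N$, we have $|u|\le c/2$, so its eigenvalues lie in $[1/2,2]$.

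If $\theta$ and $\theta'$ differ in one coordinate, then
$$\|I_n\otimes(B_\theta-B_{\theta'})\|_F\le2\rho\sqrt n=c/\sqrt N.$$
By Theorem 4.1, the corresponding mixtures over $\pi$ are at distance at most $1/2$. The operator norm dominates the Euclidean norm of the first row. Assouad's lemma [17], applied to that row, bounds the average squared error below by $s\rho^2/16$. ∎

*Proof of Theorem 3.2.* For $B\in\mathcal B(s)$, the matrix $B^{-1}-I$ is determined by its graph and at most $3s$ bounded entries. For each graph, divide the range of these entries into cells of side $m^{-5}$. Keep one member of $\mathcal B(s)$ from each nonempty cell.

This gives a set $\mathcal M$ with $\log|\mathcal M|\le Cs\log m$. Every $B\in\mathcal B(s)$ has a representative $B'\in\mathcal M$ with $\|B-B'\|_F\le C\sqrt s\,m^{-5}$. By Pinsker's inequality, their data distributions are within $Cm^{-3}$ in total variation for every $A$.

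Put $t=\log|\mathcal M|+3\log m$ and $\delta_*^2=Ct/N_*$. Apply Theorem 4.2 to each pair in $\mathcal M$ whose stacked covariances are at $\varrho$-distance at least $\delta_*$. Let $\hat B$ be a member that wins all its tests, or an arbitrary member if there is none.

With probability at least $1-Cm^{-3}$, the representative $B'$ wins all its tests. On this event,
$$\sqrt n\,\varrho(B',\hat B)=\varrho(I_n\otimes B',I_n\otimes\hat B)<\delta_*.$$
The eigenvalue bounds then give $\|\hat B-\lambda B'\|_F\le C\delta_*/\sqrt n$ for some $\lambda>0$. Both $\hat B$ and $B'$ have unit diagonal, so $|1-\lambda|\sqrt f\le C\delta_*/\sqrt n$. Since $\|B'\|_F\le\kappa_0\sqrt f$, it follows that $\|\hat B-B'\|_F^2\le Ct/(nN_*)$.

On the exceptional event, $\|\hat B-B\|_F^2\le Cs$, because each matrix differs from $I$ on at most $2s$ rows and columns and has bounded spectrum. Finally, $nN_*\le m^2$, so the exceptional event and the approximation of $B$ by $B'$ contribute at most $Cs/(nN_*)$ to the risk. ∎
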